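# On the Limits of Learning Temporally Fair Schedulers from Noisy Channel Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporally fair scheduler must learn its thresholds from past channel observations. Shirani, Shahsavari and Erkip bounded the threshold error after $t$ observations from below by order $t^{-1/2}$, and remarked that the bound persists under noise. This work determines how far that bound can be raised. One user is activated per slot, temporal shares are prescribed, and the utility is the untruncated Shannon rate. The unknown fading laws are independent, circularly symmetric and within a constant factor of Rayleigh. The scheduler sees only channel estimates with Gaussian error of variance $1/\kappa$.

For fixed $\kappa$, no polynomial rate is achievable on this class. The best threshold error has the form $\exp(-\gamma\sqrt{\ln t})$, with critical exponent $\gamma=\sqrt{2\kappa}$. For $\kappa=\rho\ln t$, the minimax error over a sufficiently large bounded subclass is, up to logarithmic factors, $t^{-(\sqrt{2\rho}-\rho)}$ if $\rho\le 1/2$ and $t^{-1/2}$ otherwise. For fixed $\kappa$ and nonzero optimal thresholds, the utility can still approach its optimum from above. The critical exponent for the convergence of the temporal shares is then $2\sqrt{2\kappa}$.

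## I. Introduction

An opportunistic scheduler serves users when their channels are strong, while temporal fairness entitles each user to a prescribed fraction of the slots. Threshold based strategies (TBSs) reconcile these goals optimally. The base station (BS) adds a threshold to each user's rate and activates the user with the largest sum [1], [2]. The optimal thresholds depend on the fading law and must be learned.

Shirani, Shahsavari and Erkip [3] studied the rate of convergence (RoC) of this learning. They bounded the threshold RoC by $1/2$, using the Cramér–Rao inequality for unbiased estimators. Assuming a positive threshold RoC, they also gave a scheduler whose utility approaches the optimum from above. Their analysis assumes perfect channel knowledge, and they remark that the bound $1/2$ also applies to noisy observations.

We show that under noise the true limit is far more severe. The BS observes each channel through pilots of total energy $\kappa$, measured in data symbols, and receives no feedback of the realized rates. For the near-Rayleigh classes of Section II, we prove the following.

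- For every fixed $\kappa$, the threshold RoC is **zero**, whether or not the estimator is biased. This holds even if only one user's law is unknown and that law is arbitrarily close to Rayleigh. We find the exact exponent on the scale $\exp(-\gamma\sqrt{\ln t})$.
- If $\kappa=\rho\ln t$, the minimax RoC is $\sqrt{2\rho}-\rho$ for $\rho\le1/2$ and $1/2$ beyond. Thus the rate of [3] returns precisely at pilot energy $\frac12\ln t$.
- For fixed $\kappa$, convergence from above remains possible when the optimal thresholds are nonzero. It cannot be guaranteed together with polynomial convergence of the shares, and we find the exact exponent here too.

The obstruction is the branch point of $\ln(1+\mathrm{SNR})$ at $\mathrm{SNR}=-1$. A ripple of frequency $\omega$ in the fading density reaches the observations with amplitude about $e^{-\omega^2/4\kappa}$. Because of the branch point, it moves the conditional rate by the much larger amount $e^{\kappa-\omega}$.

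*Notation:* We identify $\mathbb C$ with $\mathbb R^2$, and $\phi_s(h)=(\pi s)^{-1}e^{-|h|^2/s}$. The norm $\|\cdot\|$ is Euclidean, and $\Lambda$ is the space of vectors in $\mathbb R^n$ with zero sum. The symbols $J_0$ and $K_1$ denote the usual Bessel functions. Throughout,
$$L=\ln t,\qquad \delta_t(\gamma)=e^{-\gamma\sqrt{\ln t}}.$$

## II. Preliminaries

### A. System Model

We use the orthogonal access setting of [3, Example 1], without a cap on spectral efficiency. There are $n\ge2$ users with temporal demands $w_i>0$, where $\sum_iw_i=1$. The channel coefficients $H_{i,t}\in\mathbb C$ are independent across users and slots, and $H_{i,t}$ has density $f_i$. Activating user $i$ yields the utility $g(H_{i,t})$, where
$$g(h)=\ln(1+|h|^2).$$
The BS knows $\kappa>0$ and observes only
$$Y_{i,t}=H_{i,t}+Z_{i,t},$$
where the $Z_{i,t}\sim\phi_{1/\kappa}$ are independent of each other and of the channels.

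**Definition 1 (Fading Classes).** For $B\ge4$, let $\mathcal F_B$ be the set of probability densities $u\phi_\beta$ such that $u$ is radial and continuous, and both $\beta$ and the values of $u$ lie in $[1/B,B]$. Put $\mathcal P_B=\mathcal F_B^n$ and $\mathcal P=\bigcup_B\mathcal P_B$.

For $\beta^n\in(0,\infty)^n$ and $0<\eta\le1/2$, the *Rayleigh neighborhood* $\mathcal N(\beta^n,\eta)\subset\mathcal P$ consists of the laws with $f_1=u\phi_{\beta_1}$, $\|u-1\|_\infty\le\eta$, and $f_i=\phi_{\beta_i}$ for $i\ge2$.

**Definition 2 (Scheduler).** A scheduler selects the user $Q_t$ as a possibly randomized function of the observations in slots $1,\dots,t$. Its temporal shares and average utility are
$$A_{i,t}=\frac1t\sum_{k\le t}\mathbb 1_{\{Q_k=i\}},\qquad U_t=\frac1t\sum_{k\le t}g(H_{Q_k,k}).$$

For a single user with density $f$, let $p_f$ be the density of $Y$, and let $m_f(y)=\mathbb E[g(H)\mid Y=y]$. We call $X_i=m_{f_i}(Y_i)$ the *index* of user $i$.

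**Definition 3 (TBS).** The TBS with thresholds $\lambda$ activates $\arg\max_i(X_i+\lambda_i)$. Its vector of activation probabilities is $a_f(\lambda)$.

By Lemma 2 in Appendix A, a unique $\lambda^*=\lambda^*(f)\in\Lambda$ satisfies $a_f(\lambda^*)=w$. Let $U^*$ be the expected utility of this TBS. Define the gap of choosing user $j$ by
$$\Delta_f(j)=\max_i(X_i+\lambda_i^*)-(X_j+\lambda_j^*)\ge0.$$
If a scheduler has activation probabilities $b$ in some slot, then
$$\mathbb E\,g(H_Q)=U^*-\lambda^*\cdot(b-w)-\mathbb E\,\Delta_f(Q).\tag{1}$$
The identity also holds conditionally on the past. Hence $U^*$ is the best long-term utility of a fair scheduler that knows $f$ and receives the same noisy estimates. All losses below are therefore due to learning alone.

### B. Prior Literature

The optimality of TBSs is established in [1], [2]. Scheduling with unknown channel and estimator statistics is studied in [4], where dedicated exploration slots are available.

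The closest statistical results are those of Butucea and Comte [5] and Pensky [6] on linear functionals in deconvolution with a fixed noise law. Rates of the form $\exp(-c\sqrt{\ln t})$ appear there. In particular, the one-dimensional bounds of [6] give the exponent $\sqrt{2\kappa}$ for a known linear functional whose Fourier transform decays like $e^{-|\omega|}$. We borrow their frequency cutoff.

In empirical Bayes estimation, [7] rules out polynomial rates for non-analytic functions, and [8] treats smooth and analytic functions under bounded priors. Bounded perturbations of a Gaussian prior are used for lower bounds in [9]. We combine such perturbations with Le Cam's two-point method [10].

These results do not determine the rates sought here. The threshold is an implicit nonlinear functional that averages an oscillating index error, so cancellation must be excluded. This is most delicate when $\kappa$ grows with $t$. In addition, the definitions in [3] require a single law that is bad infinitely often, which a minimax bound does not supply.

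### C. Rates of Convergence

For an estimator $\widehat\lambda_t$ based on $t$ slots, let
$$\mathcal E_t(f)=\big(\mathbb E_f\|\widehat\lambda_t-\lambda^*(f)\|^2\big)^{1/2}.$$
Following [3], the *threshold RoC* $\alpha^*$ of a class is the supremum of the $\alpha\ge0$ for which some estimator has $\mathcal E_t(f)=O(t^{-\alpha})$ for every $f$ in the class. The *utility RoC* of a scheduler is the supremum of the $\zeta\ge0$ for which $\mathbb E(U^*-U_t)_+=O(t^{-\zeta})$ for every such $f$.

## III. Bounds on the Rates of Convergence

### A. Threshold Rate of Convergence

We begin with a fixed pilot energy.

**Theorem 1.** *Fix $\kappa>0$ and $w$.*

*(a) There is an estimator with $\mathcal E_t(f)\le(\ln t)^{O(1)}\delta_t(\sqrt{2\kappa})$ for every $f\in\mathcal P$.*

*(b) For every estimator, every neighborhood $\mathcal N(\beta^n,\eta)$ and every $\gamma>\sqrt{2(\kappa+1/\beta_1)}$, some $f$ in the neighborhood has $\mathcal E_t(f)>\delta_t(\gamma)$ for infinitely many $t$.*

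*Proof.* Appendices B and C.

Thus $\alpha^*=0$ on every Rayleigh neighborhood. Since $\beta_1$ can be arbitrarily large, the exponent $\sqrt{2\kappa}$ is optimal on $\mathcal P$.

We next ask how much training restores a polynomial rate. In the following theorem all $t$ slots use the same pilot energy, and $\lambda^*$ refers to that energy.

**Theorem 2.** *For every $w$ there is $B_0$ such that, for fixed $B\ge B_0$, fixed $\rho>0$ and $\kappa=\rho\ln t$,*
$$\inf_{\widehat\lambda_t}\sup_{f\in\mathcal P_B}\mathcal E_t(f)=t^{-\alpha(\rho)}(\ln t)^{O(1)},\qquad
\alpha(\rho)=\begin{cases}\sqrt{2\rho}-\rho,&\rho\le1/2,\\ 1/2,&\rho\ge1/2.\end{cases}$$

*Proof.* Appendices B and C.

### B. Utility Rate of Convergence

The construction in [3] requires $\alpha^*>0$, which now fails. Convergence from above survives, but it forces the shares to converge slowly. Part (b) below covers all schedulers, including those that use no thresholds.

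**Theorem 3.** *Fix $\kappa>0$ and $w$.*

*(a) For every $0<\gamma<2\sqrt{2\kappa}$ there is a scheduler with the following properties for every $f\in\mathcal P$. The shares satisfy $\|A_t-w\|=O(\delta_t(\gamma))$ almost surely and in mean. If $\lambda^*(f)\ne0$, then $P(U_t\le U^*)=O(t^{-K})$ for every $K$.*

*(b) For every scheduler, every neighborhood $\mathcal N(\beta^n,\eta)$ and every $\gamma>2\sqrt{2(\kappa+1/\beta_1)}$, some $f$ in the neighborhood has*
$$\max\{U^*-\mathbb EU_t,\ \|\mathbb EA_t-w\|\}>\delta_t(\gamma)\quad\text{for infinitely many }t.$$

*Proof.* Appendix D.

On the laws with $\lambda^*\ne0$, the scheduler in (a) has infinite utility RoC, and almost surely $U_t>U^*$ for all large $t$. By (b), a scheduler whose expected shares converge polynomially on a Rayleigh neighborhood has utility RoC zero there.

The exponent $2\sqrt{2\kappa}$ in (a) is optimal. Indeed, if $\beta_1\to\infty$ with the other $\beta_i$ fixed, zero thresholds give user 1 a share tending to one. So for large $\beta_1$ and small $\eta$, we have $\lambda^*\ne0$ throughout the neighborhood in (b).

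## IV. Numerical Example

The exponent in Theorem 2 takes the following values.

| $\kappa/\ln t$ | $1/50$ | $1/8$ | $1/4$ | $\ge1/2$ |
|---|---|---|---|---|
| Minimax RoC | 0.18 | 0.375 | 0.457 | 0.5 |

For the horizon $t=5\times10^6$ simulated in [3], the transition lies at $\kappa\approx7.7$. These numbers evaluate the asymptotic formula and ignore its logarithmic factors. They are not simulation results.

## V. Conclusion

For unknown near-Rayleigh fading, any fixed level of estimation noise destroys polynomial learning of the optimal fair thresholds. Pilot energy $\frac12\ln t$ restores the square-root rate up to logarithmic factors. At fixed noise, convergence from above can be guaranteed only with subpolynomial convergence of the shares. We have not treated rate feedback, capped rates or non-orthogonal access, and we make no claim that our estimator is computationally efficient.

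## Appendix A: Regularity of Indices and Thresholds

Constants $c,C>0$ may change from line to line. In this appendix they depend only on $w$, $B$ and a positive lower bound on $\kappa$. Later they may depend on any quantity held fixed, but never on $t$ or $\omega$.

For $f=u\phi_\beta\in\mathcal F_B$, put
$$v=(\kappa+1/\beta)^{-1},\qquad s=\beta-v,\qquad z=\kappa vY.$$
Then $v\le B$ and $c\le s\le B$, and $(z,H)$ has density $u(h)\phi_s(z)\phi_v(h-z)$. Let $\mathbb E_z$ denote integration against $\phi_v(h-z)$, and let $\bar u=\mathbb E_zu$. Thus $z$ has density $\bar u\phi_s$, and the index equals $\mathbb E_z[gu]/\bar u$.

For $u=1$, write the index as $M_v(x)$, where $x=|z|^2$. The formula
$$g(h)=\int_0^\infty(1-e^{-\sigma|h|^2})e^{-\sigma}\frac{d\sigma}\sigma\tag2$$
gives, for $x\ge0$,
$$M_v'(x)=\int_0^\infty\frac{e^{-\sigma-\sigma x/(1+\sigma v)}}{(1+\sigma v)^2}\,d\sigma\in\Big[\frac1{1+x+2v},\,1\Big].\tag3$$

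**Lemma 1.** *Let $f\in\mathcal F_B$ and $\ell=m_f(0)$. Then $0\le m_f(y)\le C(1+|y|)$. The index has a density that vanishes below $\ell$, is at most $C$, and is at least $c(K)>0$ on $(\ell,K]$.*

*If $u=1$, its distribution function agrees on $[\ell,\infty)$ with a function $\widetilde F$ on $[\ell-c,\infty)$. Each derivative of $\widetilde F$ is uniformly bounded, and $\widetilde F'\ge c$ on $[\ell-c,\ell]$.*

*Proof.* By Jensen's inequality, the index is at most $B^2\ln(1+x+v)$. Given $x$, the density of $r=|H|$ is proportional to
$$u(r)\,r\,e^{-r^2/v}\sum_{k\ge0}\frac{(r^2x/v^2)^k}{k!^2}.$$
Let $S(r)$ be the logarithmic derivative of the series in $x$. It equals $1/x$ times the mean of $k$ under the weights of the series, so it increases with $r$. The derivative of the index in $x$ is the posterior covariance
$$\tfrac12\,\mathbb E\big[(g(r)-g(r'))(S(r)-S(r'))\big],$$
where $r'$ is an independent copy of $r$. The integrand is nonnegative, and the posterior density is within a factor $B^2$ of the one for $u=1$. So the derivative is within a factor $B^4$ of $M_v'(x)$. Since $x$ has density $\bar u\,e^{-x/s}/s$, the density bounds follow from (3).

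The integral in (3) extends $M_v$ to $x\ge-1/2$. Each derivative is bounded there, and $M_v'\ge c$ on $[-1/2,0]$. Take $\widetilde F=1-\exp(-M_v^{-1}/s)$. By (3), each of its derivatives is bounded by a polynomial in $|x|$ times $e^{-x/s}$. ∎

**Lemma 2.** *For $f\in\mathcal P_B$, the function*
$$\Phi_f(\lambda)=\mathbb E\max_i(X_i+\lambda_i)-\lambda\cdot w$$
*has gradient $a_f(\lambda)-w$. Its Hessian on $\Lambda$ is at most $C$, and is at least $c(K)$ when $\|\lambda\|\le K$. It has a unique minimizer $\lambda^*(f)\in\Lambda$, and $\|\lambda^*(f)\|\le C$. For $f,f'\in\mathcal P_B$,*
$$\|\lambda^*(f)-\lambda^*(f')\|\ge c\,\|a_{f'}(\lambda^*(f))-w\|,\tag4$$
$$\|\lambda^*(f)-\lambda^*(f')\|\le C\sum_i\Big(\|p_{f_i}-p_{f_i'}\|_1+\int p_{f_i}|m_{f_i}-m_{f_i'}|\Big).\tag5$$

*Proof.* Let $F_i$ be the distribution function of $X_i$. The Hessian is the graph Laplacian with edge weights
$$\int F_i'(x-\lambda_i)F_j'(x-\lambda_j)\prod_{k\ne i,j}F_k(x-\lambda_k)\,dx.$$
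Lemma 1 bounds these weights above, and bounds them below for bounded $\lambda$. Moreover, $\Phi_f(0)\le C$ and
$$\Phi_f(\lambda)\ge(\min_iw_i)(\max_i\lambda_i-\min_i\lambda_i).$$
This proves the claims up to (4), and also the reverse of (4) with a different constant.

For (5), replace the users' laws one at a time. Given $X_i=x$, each activation probability is a $[0,1]$-valued, $C$-Lipschitz function of $x$, because the other indices have bounded densities. Hence $\|a_f(\lambda)-a_{f'}(\lambda)\|$ is bounded by the right side of (5). Now apply the reverse of (4). ∎

Finally, writing $e^{-\sigma|h|^2}$ as the characteristic function of $\phi_{4\sigma}$ in (2) gives the Lévy–Khintchine representation
$$g(h)=\int_{\mathbb R^2}(1-\cos\xi\cdot h)\,\nu(\xi)\,d\xi,\qquad
\nu(\xi)=\frac{K_1(|\xi|)}{\pi|\xi|}\asymp\big(|\xi|^{-2}+|\xi|^{-3/2}\big)e^{-|\xi|}.\tag6$$

## Appendix B: Upper Bounds in Theorems 1 and 2

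Here $\kappa$ is fixed or equals $\rho L$. We write $x\lesssim y$ if $x\le L^{C_0}y$ for $t\ge t_0$, where $C_0$ is absolute and $t_0$ is uniform over $\mathcal F_B$. Put $\Omega=\sqrt{2\kappa L}$ and
$$\varepsilon=\max_{0\le r\le\Omega}e^{-r-(\Omega-r)^2/4\kappa}=\begin{cases}e^{\kappa-\Omega},&\kappa\le L/2,\\ t^{-1/2},&\kappa\ge L/2.\end{cases}$$
Let $d$ be the $L^1$ distance between characteristic functions on the disc $|\zeta|\le\Omega$.

**Lemma 3.** *Let $f,f'\in\mathcal F_B$ satisfy $d(p_f,p_{f'})\lesssim t^{-1/2}$. Then*
$$\|p_f-p_{f'}\|_1\lesssim t^{-1/2},\qquad\int p_f|m_f-m_{f'}|\lesssim\varepsilon.$$
*If $\kappa$ and $\theta\in(0,1)$ are fixed, then also $|m_f-m_{f'}|\lesssim e^{-\theta\Omega}$ on $|y|^2\le L^{3/4}$.*

*Proof.* Define
$$T_\xi(y)=\int e^{\mathrm i\xi\cdot h}\phi_{1/\kappa}(y-h)(f-f')(h)\,dh,$$
so that $|T_\xi|\le C$. Let $\chi$ be the Fourier transform of $f-f'$. By Fourier inversion,
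$$|T_\xi(y)|\le\int|\chi(\zeta)|\,e^{-|\zeta-\xi|^2/4\kappa}\,d\zeta.$$
Suppose $|\xi|\le\Omega$. On the disc $|\zeta|\le\Omega$,
$$e^{-|\zeta-\xi|^2/4\kappa}\le t^{1/2}\,e^{-(\Omega-|\xi|)^2/4\kappa}\,e^{-|\zeta|^2/4\kappa},$$
and the integral of $|\chi|e^{-|\zeta|^2/4\kappa}$ over the disc is $d(p_f,p_{f'})$. Outside the disc, $|\chi|\le2$ and $|\zeta-\xi|\ge\Omega-|\xi|$. Therefore
$$|T_\xi|\lesssim e^{-(\Omega-|\xi|)^2/4\kappa}.\tag7$$
In particular, $|p_f-p_{f'}|=|T_0|\lesssim t^{-1/2}$.

By (6),
$$p_fm_f-p_{f'}m_{f'}=\int(T_0-\operatorname{Re}T_\xi)\,\nu(\xi)\,d\xi.$$
The range $|\xi|\le1/t$ contributes $O(t^{-2})$, since $|T_0-\operatorname{Re}T_\xi|\le C|\xi|^2$. The range $1/t<|\xi|\le\Omega$ contributes $\lesssim\varepsilon$, by (6) and (7). The rest contributes $\lesssim e^{-\Omega}\le\varepsilon$. Hence $p_f|m_f-m_{f'}|\lesssim\varepsilon$ on $|y|\le L$. Integrating over this disc, and using Gaussian tails and Lemma 1 outside it, proves the first two claims.

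For the last claim, split (6) at $|\xi|=\theta\Omega$. The high-frequency part of $g$ is uniformly $\lesssim e^{-\theta\Omega}$, and so are its conditional means. For the low-frequency part, the preceding computation bounds $p_f$ times the difference of conditional means by $\lesssim t^{-(1-\theta)^2/2}$. On $|y|^2\le L^{3/4}$ we have $p_f\ge ce^{-CL^{3/4}}=t^{-o(1)}$, so this part is negligible. ∎

For each user, choose $\widehat f_i$ from a countable dense subset of $\mathcal F_B$ so that $p_{\widehat f_i}$ minimizes, within $t^{-1/2}$, the distance $d$ to the empirical law of that user's observations.

The distance between the empirical law and $p_{f_i}$ has mean at most $\pi\Omega^2t^{-1/2}$. One observation changes it by at most $2\pi\Omega^2/t$. By the bounded differences inequality, there is an event $\mathcal G_t$ of probability at least $1-ne^{-L^2/2}$ on which $d(p_{f_i},p_{\widehat f_i})\lesssim t^{-1/2}$ for all $i$.

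Set $\widehat\lambda_t=\lambda^*(\widehat f)$. On $\mathcal G_t$, Lemma 3 and (5) give $\|\widehat\lambda_t-\lambda^*\|\lesssim\varepsilon$. Off $\mathcal G_t$, the error is at most $C$. Thus $\mathcal E_t\lesssim\varepsilon$ on $\mathcal P_B$, which is the upper bound in Theorem 2.

For Theorem 1(a), use $B=B(t)\to\infty$, growing so slowly that $t\ge t_0(B(t))$ for large $t$. Every $f\in\mathcal P$ eventually belongs to $\mathcal P_{B(t)}$. ∎

## Appendix C: Lower Bounds in Theorems 1 and 2

### 1) A hidden perturbation

Let $f_1=u\phi_\beta$ with $1/2\le u\le3/2$, and let the other users be Rayleigh. The symbols $v,s,z,\bar u$ and the index $m$ refer to user 1, and expectations are under $f$. For fixed $0<\mu\le1/8$, define $f^\omega$ by replacing $u$ with
$$u_\omega=u+\mu j_\omega,\qquad j_\omega(h)=J_0(\omega|h|)-e^{-\beta\omega^2/4}.$$
This gives a density in $\mathcal F_B$ whenever $\beta\in[1/B,B]$, because $|j_\omega|\le2$ and $\int j_\omega\phi_\beta=0$.

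Since $\mathbb E_zJ_0(\omega|H|)=e^{-v\omega^2/4}J_0(\omega|z|)$, the likelihood ratio of one slot satisfies
$$|\bar u_\omega/\bar u-1|\le\tfrac12e^{-v\omega^2/4}.\tag8$$
If $t\le e^{v\omega^2/2}$, the divergence between the laws of $t$ slots is at most $1/4$. Their total variation distance is then at most $1/2$, and the two-point inequality gives
$$\max\{\mathcal E_t(f),\mathcal E_t(f^\omega)\}\ge c\,\|\lambda^*(f)-\lambda^*(f^\omega)\|.\tag9$$

Let $m_\omega$ be the perturbed index and $D=m_\omega-m$. The identity $\bar uD=\mu\mathbb E_z[gj_\omega]-\mu m_\omega\mathbb E_zj_\omega$ yields
$$\bar uD=\mu\,\mathbb E_z[g(H)J_0(\omega|H|)]+O\big((1+|z|)e^{-v\omega^2/4}\big).\tag{10}$$
Put $\boldsymbol\omega=(\omega,0)$ and $k(\zeta)=e^{\mathrm i\zeta\cdot z-v|\zeta|^2/4}$. By (6),
$$\mathbb E_z[g(H)e^{\mathrm i\boldsymbol\omega\cdot H}]=\int\big(k(\boldsymbol\omega)-k(\boldsymbol\omega-\xi)\big)\nu(\xi)\,d\xi.$$
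For $\omega\ge2$, set $r_\omega=\omega e^{-v(\omega-1)^2/4}$. By the mean value theorem, the range $|\xi|<1$ contributes $O((1+|z|)r_\omega)$. The remaining integral of $k(\boldsymbol\omega)\nu$ obeys the same bound. Averaging over rotations gives
$$\bar uD=-\mu\psi(z)+O((1+|z|)r_\omega),\qquad\psi(z)=\int W(\zeta)J_0(|\zeta||z|)\,d\zeta,\tag{11}$$
where
$$W(\zeta)=\nu(\boldsymbol\omega-\zeta)\,\mathbb 1_{\{|\boldsymbol\omega-\zeta|\ge1\}}\,e^{-v|\zeta|^2/4}.$$
With $\varepsilon_\omega=e^{1/v-\omega}$, completing the square shows that
$$0\le W(\zeta)\le C\varepsilon_\omega\,e^{-v(|\zeta|-2/v)^2/4}.\tag{12}$$

We use two regimes.

- **Regime I:** $\kappa$ and $f$ are fixed, and $\omega\to\infty$.
- **Regime II:** $\kappa=\rho L$ with $\rho<1/2$, all $\beta_i\in[1/B,B]$, and $\omega=\sqrt{2L/v}$. Here $\varepsilon_\omega\asymp t^{-\alpha(\rho)}$ and $r_\omega\le CLt^{-1/2}$.

In both regimes, eventually $1/v\le\omega$, $\varepsilon_\omega\le e^{-c\omega}$, and $r_\omega\le\varepsilon_\omega^{1+c_0}$ for some fixed $c_0\in(0,1)$. By (11) and (12),
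$$|D|\le C\omega^2\varepsilon_\omega(1+|z|).\tag{13}$$

Let $G$ be the distribution function of $\max_{i\ge2}(X_i+\lambda_i^*)-\lambda_1^*$. By (8),
$$a_{f^\omega,1}(\lambda^*(f))-w_1=\mathbb E[G(m+D)-G(m)]+O(r_\omega).$$
By Lemma 1, $G'$ is bounded, vanishes below some point $x_0$, and is Lipschitz above $x_0$. Hence
$$|G(m+D)-G(m)-G'(m)D|\le CD^2+C|D|\,\mathbb 1_{\{|m-x_0|\le|D|\}}.$$
The right side has mean $O(\omega^C\varepsilon_\omega^2)$. To see this, use (13) and the bounded density of $m$ on $|z|\le\omega$, and Gaussian tails elsewhere. Now (4) gives
$$\|\lambda^*(f)-\lambda^*(f^\omega)\|\ge c\,\big|\mathbb E[G'(m)D]\big|-C\varepsilon_\omega^{1+c_0}.\tag{14}$$

### 2) Proof of Theorem 1(b)

The following lemma excludes cancellation in (14).

**Lemma 4.** *In Regime I, let $q(z)$ be bounded, radial and not almost everywhere zero, and let $b>1$. Then $|\mathbb E[qD]|\ge e^{-b\omega}$ for an unbounded set of $\omega$.*

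*Proof.* The function $\Theta=(q\phi_s)*\phi_v$ is radial, is not identically zero, and has Gaussian decay. Its restriction $x\mapsto\Theta(x,0)$ is entire. By (10), $\mathbb E[qD]$ equals $\mu$ times the Fourier transform of $g\Theta$ at $\boldsymbol\omega$, up to $O(e^{-v\omega^2/4})$.

If the claim fails, this transform is $O(e^{-b|\zeta|})$. By Fourier inversion, $\ln(1+x^2)\Theta(x,0)$ extends holomorphically to $|\operatorname{Im}x|<b$. Then $\ln(1+x^2)$ extends meromorphically to that strip. Its derivative $2x/(1+x^2)$ has residue $1$ at $\mathrm i$, which is impossible for the derivative of a meromorphic function. ∎

The neighborhood $\mathcal N=\mathcal N(\beta^n,\eta)$ is complete in the supremum norm on $u$. By (5) and Fatou's lemma, each $\mathcal E_t$ is lower semicontinuous on it. If the theorem fails, the closed sets
$$\{f\in\mathcal N:\ \mathcal E_t(f)\le\delta_t(\gamma)\text{ for all }t\ge K\},\qquad K\in\mathbb N,$$
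cover $\mathcal N$. By Baire's theorem, one of them contains a relatively open ball. Choose $f$ in this ball with $\|u-1\|_\infty<\eta$. For small $\mu$, every $f^\omega$ also lies in the ball.

Choose $b\in(1,1+c_0)$ with $b\sqrt{2/v}<\gamma$. Apply Lemma 4 to $q=G'(m)$, which is positive for large $|z|$. Take $t=\lfloor e^{v\omega^2/2}\rfloor$, so that $\omega=\sqrt{2L/v}+o(1)$. By (9) and (14),
$$\max\{\mathcal E_t(f),\mathcal E_t(f^\omega)\}\ge ce^{-b\omega}>\delta_t(\gamma)$$
for arbitrarily large $t$. This is a contradiction. ∎

### 3) Lower bound in Theorem 2 for $\rho<1/2$

In Regime II, $\psi$ oscillates so rapidly that smooth averages of it are negligible. We therefore place the nonsmooth point of $G$ just above the smallest index of user 1.

*Choice of the law.* For $b\in\Lambda$, let user $i$ be Rayleigh with $\beta_i=e^{b_i}$, and let $\ell_i$ be its smallest index. Put $\tau=L^{-6}$. Let $\pi_t(b)$ be the share vector under the thresholds
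$$\lambda_1=-\ell_1,\qquad\lambda_i=\tau-\ell_i\quad(i\ge2).\tag{15}$$
We may write $X_i=M_{v_i}(s_iV_i)$ with independent standard exponentials $V_i$. Since $g$ is 1-Lipschitz, $|M_v(x)-\ln(1+x)|\le\sqrt v$. So the continuous maps $\pi_t-w$ converge, uniformly on bounded sets, to the gradient of
$$\Psi(b)=\mathbb E\max_i(b_i+\ln V_i)-b\cdot w.$$
As in Lemma 2, $\Psi$ is strictly convex and coercive on $\Lambda$. Let $b^0$ be its minimizer. For large $t$, the field $\pi_t-w$ points outward on the unit sphere about $b^0$. By Brouwer's theorem, it vanishes at some $b$ inside.

We take this law as $f$, with $B_0=\max\{4,e^{\|b^0\|+1}\}$. Up to a common shift, (15) is its optimal threshold vector. On $[\ell_1,\infty)$ we then have
$$G=\widetilde G\,\mathbb 1_{\{x\ge\ell_1+\tau\}},\qquad\widetilde G(x)=\prod_{i\ge2}\widetilde F_i(\ell_i+x-\ell_1-\tau).$$
Put $\widetilde q=\widetilde G'(m)$ and $\mathcal S=\{z:m<\ell_1+\tau\}$. By (11),
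$$\mathbb E[G'(m)D]=-\mu\int\widetilde q\,\phi_s\psi+\mu\int_{\mathcal S}\widetilde q\,\phi_s\psi+O(r_\omega).\tag{16}$$

*The first integral is negligible.* By Lemma 1 and (3), each derivative of $\widetilde q\phi_s$ is bounded in $L^1$, uniformly in $t$. Its Fourier transform is therefore $O((1+|\zeta|)^{-K})$ for every $K$. The first integral in (16) is the integral of this transform against $W$. Splitting at $|\zeta|=1/v$ and using (12) bounds it, for $K\ge3$, by
$$C_K\,\varepsilon_\omega\big(e^{-1/4v}+v^{K-2}\big).$$
Since $v\asymp1/L$, this is $O(\varepsilon_\omega L^{-K'})$ for every $K'$.

*The second integral has no cancellation.* We have $\omega-2/v=(\sqrt{2\rho}-2\rho)L+O(1)\to\infty$. By (6), $W\ge cL^{-3/2}\varepsilon_\omega$ on the unit disc about $(2/v,0)$. Hence $\psi(0)\ge cL^{-3/2}\varepsilon_\omega$.

On $\mathcal S$ we have $|z|^2\le C\tau$. The inequality $1-J_0(x)\le x^2/4$ and (12) give
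$$\psi(0)-\psi(z)\le C\tau L^{7/2}\varepsilon_\omega=CL^{-5/2}\varepsilon_\omega.$$
Thus $\psi\ge cL^{-3/2}\varepsilon_\omega$ on $\mathcal S$.

On $[\ell_1,\ell_1+\tau)$, every factor of $\widetilde G$ is negative and increasing. So $\widetilde G'$ has constant sign there. By Lemma 1,
$$\int_{\mathcal S}|\widetilde q|\,\phi_s\ge c\int_{\ell_1}^{\ell_1+\tau}|\widetilde G'|=c\,|\widetilde G(\ell_1)|\ge c\,\tau^{n-1}.$$
The absolute value of (16) is therefore at least $cL^{-6n}\varepsilon_\omega$. Inequalities (9) and (14) give the lower bound $cL^{-6n}t^{-\alpha(\rho)}$. ∎

### 4) Lower bound in Theorem 2 for $\rho\ge1/2$

Let all users be Rayleigh with $\beta_i=1$, and then raise $\beta_1$ to $1+t^{-1/2}$. The laws of $t$ slots have divergence at most $1/2$, so the two-point inequality applies.

In $X_1=M_v(sV_1)$, the parameter $v$ increases, and $s$ increases by at least $t^{-1/2}/2$. Since $g$ is subharmonic, $M_v$ is nondecreasing in $v$. So $X_1$ does not decrease, and by (3) it increases by at least $c(K)t^{-1/2}$ when $V_1\in[K,K+1]$. For a large constant $K$, Lemma 1 gives $G'\ge c$ on the corresponding range. At the original thresholds, the share of user 1 therefore rises by at least $ct^{-1/2}$. Inequality (4) completes the proof. ∎

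## Appendix D: Proof of Theorem 3

### 1) Part (a)

The scheduler of [3] gains utility by using zero thresholds for part of the time. We instead shrink the learned thresholds slightly toward zero.

Choose $\theta<1$ and $\gamma'$ with $\gamma<\gamma'<2\theta\sqrt{2\kappa}$, and write $\delta_t=\delta_t(\gamma')$. Compute $\widehat f$ and $\widehat\lambda$ from the first $t$ slots as in Theorem 1(a). Let $B(t)$ grow so slowly that the constants of Lemma 2 eventually lie in $[L^{-1/2},L^{1/2}]$. In slot $t+1$, activate
$$\arg\max_i\ \big\{m_{\widehat f_i}(Y_{i,t+1})+(1-\delta_t)\widehat\lambda_i\big\}.$$
Fix $f\in\mathcal P$, take $t$ large, and condition on a history in $\mathcal G_t$.

*Shares.* Let $b$ be the vector of activation probabilities, and put $b'=a_{\widehat f}((1-\delta_t)\widehat\lambda)$. These describe the same rule under two laws, so Lemma 3 gives $\|b-b'\|\lesssim t^{-1/2}$. The Hessian bounds in Lemma 2 give
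$$\|b'-w\|\le L\delta_t,\qquad-\widehat\lambda\cdot(b'-w)\ge L^{-1/2}\delta_t\|\widehat\lambda\|^2.$$
Thus $\|b-w\|\le2L\delta_t$. If $\lambda^*\ne0$, the bound $\|\widehat\lambda-\lambda^*\|\lesssim\varepsilon$ also gives
$$-\lambda^*\cdot(b-w)\ge2\delta_t/L.$$

*Gap.* If all $|Y_{i,t+1}|^2\le L^{3/4}$, Lemma 3 shows that each score differs from $X_i+\lambda_i^*$ by at most some $\sigma_t\lesssim e^{-\theta\Omega}+\delta_t$. The gap is then at most $2\sigma_t$. It vanishes unless two optimal scores are within $2\sigma_t$ of each other, which has probability $O(\sigma_t)$ by Lemma 1. The remaining observations contribute $O(e^{-cL^{3/4}})$ to the mean gap.

The conditional mean gap is therefore $o(\delta_t/L)$. By (1), the conditional mean utility is at least $U^*+\delta_t/L$ when $\lambda^*\ne0$.

*Averaging.* For every $K$, the events $\mathcal G_k$ with $\sqrt t\le k\le t$ all hold with probability $1-O(t^{-K})$. The utilities have uniformly bounded moments of every order. By Burkholder's inequality, with probability $1-O(t^{-K})$, both $U_t$ and $A_t$ are within $t^{-1/4}$ of the averages of their conditional means.

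The sequence $\delta_t$ is slowly varying, and utilities are nonnegative. On these events we thus have $\|A_t-w\|=O(L\delta_t)=O(\delta_t(\gamma))$. If $\lambda^*\ne0$, we also have $U_t\ge U^*+\delta_t/(2L)$. The Borel–Cantelli lemma gives the almost sure statement. ∎

### 2) Part (b)

Let $\Gamma_t(f)$ be the expected gap averaged over the first $t$ slots. By (5) and Fatou's lemma, it is lower semicontinuous on $\mathcal N$. Consider $f$ and $f^\omega$ in Regime I, with optimal thresholds $\lambda$ and $\lambda'$. By (5), (8) and (13), $\lambda'\to\lambda$.

Fix $K>2+\max_i(\ell_i+\lambda_i)$, where $\ell_i=m_{f_i}(0)$. Let $I$ be the annulus on which $K\le m+\lambda_1\le K+1$. Under the two laws, user 2 ties with user 1 when $X_2$ equals, respectively,
$$x=m+\lambda_1-\lambda_2,\qquad x'=m_\omega+\lambda_1'-\lambda_2'.$$
The difference $x'-x$ is $D$ plus a constant, and it tends to zero uniformly on $I$.

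Choose a bounded radial $q$, supported on $I$ and not almost everywhere zero, with $\mathbb Eq=0$. For any $b>1$, the Cauchy–Schwarz inequality and Lemma 4 give
$$\mathbb E[(x'-x)^2\mathbb 1_I]\ge c\,(\mathbb E[qD])^2\ge ce^{-2b\omega}$$
for an unbounded set of $\omega$.

Given $z\in I$, consider the event that $X_2$ lies in the middle third of the interval between $x$ and $x'$, and that $X_i+\lambda_i\le K-1$ for all $i\ge3$. By Lemma 1, its probability is at least $c|x'-x|$. On this event the two laws rank users 1 and 2 in opposite orders, each by a margin of at least $|x'-x|/3$. Every other user has gap at least one under $f$. Consequently,
$$\mathbb E\min_j\{\Delta_f(j)+\Delta_{f^\omega}(j)\}\ge ce^{-2b\omega}.$$

Take $t=\lfloor e^{v\omega^2/2}\rfloor$. In every slot up to $t$, the two laws of the history have common mass at least $1/2$. By (8), the likelihood ratio of the current observation is at least $1/2$. Every scheduler therefore has
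$$\Gamma_t(f)+\Gamma_t(f^\omega)\ge ce^{-2b\omega}.$$

Choose $b>1$ and $\gamma'$ with $2b\sqrt{2/v}<\gamma'<\gamma$. The Baire argument of Appendix C, applied to $\Gamma_t$, produces one $f\in\mathcal N$ with $\Gamma_t(f)>\delta_t(\gamma')$ infinitely often. Finally, (1) gives
$$\Gamma_t(f)\le U^*-\mathbb EU_t+C\|\mathbb EA_t-w\|,$$
and the claim follows because $\gamma'<\gamma$. ∎
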